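\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\nat}{\natural}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cp}{cap}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\diag}{diag}

\title{Flat minima of linear recurrent networks generalize in length,\\ up to a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A wide recurrent network can fit every short sequence and behave arbitrarily on longer ones. We ask whether flatness, measured by the trace of the Hessian, removes this ambiguity. We study linear recurrent networks with dense, input-dependent transitions, a class that contains state-space models and all finite automata. Suppose that sequences of length $t\le T$ have weight $\gamma^t$ in the loss, and that the teacher's mean-square output grows like $\rho^{2t}$. If $\gamma\rho^2<1$ and $T$ is large, then every flat minimum, however wide, is a copy of the teacher beside a disconnected block. It is therefore \emph{exact at all lengths}. For small $\gamma$, the optimal length $T=2r-1$ suffices for a teacher with $r$ states. If $\gamma\rho^2\ge1$, then for generic teachers and for all regular languages, every nearly flat minimum of a wide network has nonvanishing error already at lengths up to $2T$. In particular, flat minima learn every regular language from geometrically distributed lengths, and none from uniformly distributed lengths.
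\end{abstract}

\section{Introduction}

An overparameterized model has many parameter settings that fit the training data, and flatness is a leading candidate for the property that singles out the good ones. The trace of the Hessian is a natural measure of flatness, since stochastic gradient descent with label noise decreases it along the set of minimizers \cite{LWA}. Ding, Drusvyatskiy, Fazel, and Harchaoui \cite{DDFH} proved that minimizers of this trace recover a low-rank matrix exactly from random measurements. Later work obtained approximate recovery for deep matrix factorization \cite{Gat}, and both positive and negative results for two-layer networks \cite{VTM,WLM}.

These results concern feedforward models tested on the training distribution. A sequence model must also work on inputs longer than any it has seen. The standard test is to train on short strings of a formal language and evaluate on long ones \cite{Del}, and the wish to represent automata is one motivation for input-dependent transition matrices \cite{MPS}. Closeness of the training and population losses says nothing about this test, because long inputs have probability zero. This leads to our main question.
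\begin{center}
\emph{Do flat minima of overparameterized recurrent networks generalize in length?}
\end{center}
Reweighting the training examples changes neither the interpolating networks nor their norms, but it does change their flatness. There is therefore a second question.
\begin{center}
\emph{How does the answer depend on the distribution of training lengths?}
\end{center}

\subsection{Problem setting: overparameterized linear recurrent networks}

Let $\Sigma$ be an alphabet with $n$ letters. A network $\theta$ of width $k$ consists of matrices $C\in\RR^{p\times k}$, $B\in\RR^{k\times q}$, and $A_\sigma\in\RR^{k\times k}$ for $\sigma\in\Sigma$. Its output on a word $w=\sigma_1\cdots\sigma_t$, read from right to left, is
\[
G_\theta(w)=CA_wB,\qquad A_w:=A_{\sigma_1}\cdots A_{\sigma_t}.
\]
For $n=1$ this is the impulse response of a state-space model. For general $n$ it is a weighted automaton \cite{BR}. For example, the function that equals $1$ on a regular language and $-1$ off it has this form, with width at most the number of states of an automaton for the language.

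The labels come from a teacher $G_\nat\ne0$. We write it as $(C_\nat,A_{\nat,\sigma},B_\nat)$ with the least possible width $r$. The rows of the matrices $C_\nat A_{\nat,u}$ then span $\RR^r$, as do the columns of the matrices $A_{\nat,v}B_\nat$. Let $\ell\le r-1$ be the least integer such that words of length at most $\ell$ suffice for both. Let $\rho^2$ be the spectral radius of $\frac1n\sum_\sigma A_{\nat,\sigma}\otimes A_{\nat,\sigma}$. It is the exponential growth rate of $\EE_{|w|=t}\|G_\nat(w)\|_F^2$, where $w$ is uniform among words of length $t$; see \eqref{eq:growth}.

The student has any width $k\ge r$. Our basic loss is
\begin{equation}\label{eq:loss}
f(\theta)=\sum_{t=0}^T\gamma^t\;\EE_{|w|=t}\|G_\theta(w)-G_\nat(w)\|_F^2,\qquad\gamma>0.
\end{equation}
The value $\gamma=1$ corresponds to uniformly distributed lengths, or to supervising every step of a sequence of length $T$. We use the following terms.
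\begin{itemize}
\item $\theta$ \textbf{interpolates} if $f(\theta)=0$.
\item $\theta$ is \textbf{flat} if it minimizes $\tr D^2f$ among interpolators of width $k$. An interpolator is \textbf{$c$-flat} if its trace is at most $c$ times the infimum.
\item $\theta$ \textbf{recovers the teacher} if, after an orthogonal change of the hidden basis,
\[
C=\begin{bmatrix}C_\nat Z&0\end{bmatrix},\qquad
A_\sigma=\begin{bmatrix}Z^{-1}A_{\nat,\sigma}Z&0\\0&*\end{bmatrix},\qquad
B=\begin{bmatrix}Z^{-1}B_\nat\\0\end{bmatrix}
\]
for an invertible $Z$. In this case $G_\theta(w)=G_\nat(w)$ for every word $w$.
\end{itemize}
We say that \textbf{exact recovery holds} if, for every $k\ge r$, flat minima exist and all of them recover the teacher. Our answer to the two questions is:
\begin{center}
\emph{Flat minima recover the teacher when $\gamma\rho^2<1$, and this threshold is sharp.}
\end{center}

\subsection{Main results and outline of the paper}

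Section~\ref{sec:trace} expresses the trace through a factorization $H=LR^\top$ of the student's Hankel matrix. The derivatives in $B$ and $C$ give squared norms of $L$ and $R$. As in \cite{DDFH}, these terms alone would lead to nuclear norm minimization. The derivatives in $A_\sigma$ add a quartic convolution term, so that reduction is not available. Section~\ref{sec:proj} replaces it by projecting each factor in a metric determined by the other factor. Section~\ref{sec:recovery} deduces our first theorem.

\begin{thm}[Exact recovery (Informal)]
If $\gamma\rho^2<1$, then exact recovery holds for all large $T$. The same is true for the empirical loss on sufficiently many random inputs. For a stable state-space model, $T\gtrsim r/(1-\rho)$ suffices up to a logarithmic term.
\end{thm}

The threshold on $T$ does not depend on the width. The bound for state-space models needs no separation of the poles and no lower bound on the Hankel singular values. Section~\ref{sec:short} asks how little data can suffice.

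\begin{thm}[Short and small training sets (Informal)]
If $T\ge2r-1$ and $\gamma$ is small enough, then exact recovery holds. It also holds for a suitably weighted training set of $O(nr^4)$ words.
\end{thm}

No method can use a shorter length in general, since $2r$ generic numbers are the first impulse response coefficients of a system of order $r$. A comparable length is attained by the learner that minimizes the number of states of an automaton \cite{CML}.

The closest result on implicit bias is due to Cohen-Karlik et al.\ \cite{CK}. They prove extrapolation for zero-loss limits of gradient flow with balanced initialization, when $n=p=q=1$ and the teacher is symmetric. Hankel nuclear norms have been used as explicit regularizers for systems \cite{FPST} and for automata \cite{BM}. For $n=p=q=1$, minimizing that norm extrapolates exactly when there is one stable pole \cite{DP}, or when all poles are small enough \cite{UC}. Our limit $\gamma\to0$ follows the idea of \cite{UC}. We know of no earlier guarantee of length generalization from flatness.

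Section~\ref{sec:fail} proves the converse. Call the teacher \emph{nondefective} if $\rho>0$ and $\EE_{|w|=t}\|G_\nat(w)\|_F^2=O(\rho^{2t})$. Generic teachers are nondefective. So is every regular language with labels $\pm1$, and for these $\rho=1$.

\begin{thm}[Failure at and above the threshold (Informal)]
Suppose that the teacher is nondefective and $\gamma\rho^2\ge1$. For large $T$ and $k\ge2rT$, every $1.07$-flat interpolator has relative error bounded away from zero on the lengths between $T$ and $2T$.
\end{thm}

The cause is weight sharing. A perturbation of $A_\sigma$ acts at many time steps, and its effects add up. A wide student can become flatter than the teacher by using a clock to send different time steps through different weights.

\paragraph{Notation.}
We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the operator, Frobenius, and nuclear norms. On vectors and arrays, $\|\cdot\|$ is the Euclidean norm. We set $d=\max\{p,q\}$. For vectors indexed by words, $P_{>s}$ keeps the words of length greater than $s$; the projections $P_{\ge s}$, $P_{\le s}$, and $P_{<s}$ are analogous. The letters $c$ and $K$ denote positive constants that may change from line to line. We use the standard identity $2\|H\|_*=\min_{LR^\top=H}(\|L\|_F^2+\|R\|_F^2)$.

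\section{The trace of the Hessian and Hankel factorizations}\label{sec:trace}

We work with a more general loss, which includes empirical losses. Let $W$ be a finite set of words of length at most $T$ that is closed under taking contiguous subwords. We assume that $W$ is \emph{spanning}: there is a set $W_0$ with $W_0\Sigma\cup\Sigma W_0\subset W$ such that the rows of $C_\nat A_{\nat,u}$, $u\in W_0$, span $\RR^r$, and so do the columns of $A_{\nat,v}B_\nat$, $v\in W_0$. The set $\Sigma^{\le T}$ of all words of length at most $T$ is spanning when $T>\ell$.

Fix $\alpha>0$ and put $g_\theta(w)=\alpha^{|w|/2}G_\theta(w)$. Given a positive definite operator $\Gamma$ on $(\RR^{p\times q})^W$, set
\begin{equation}\label{eq:general}
f(\theta)=\|g_\theta-g_\nat\|_\Gamma^2,\qquad\|g\|_\Gamma^2:=\langle g,\Gamma g\rangle.
\end{equation}
The loss \eqref{eq:loss} is the case $W=\Sigma^{\le T}$, $\alpha=\gamma/n$, $\Gamma=I$.

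Associate with $\theta$ the matrices $L$ and $R$ whose block rows, for $u,v\in W$, are
\[
L_u=\alpha^{|u|/2}CA_u,\qquad R_v=\alpha^{|v|/2}(A_vB)^\top.
\]
The Hankel matrix $H=LR^\top$ has blocks $g_\theta(uv)$. The teacher's matrix $H_\nat=L_\nat R_\nat^\top$ has rank $r$. We write
\[
E=H-H_\nat,\qquad E_{u,v}=e(uv),\qquad e:=g_\theta-g_\nat.
\]
Interpolation means that $e$ vanishes on $W$. For a column $x$ of $L$ and a column $y$ of $R$, define the array
\[
(x*_\sigma y)(w)=\sum_{u,v:\ u\sigma v=w}x(u)y(v)^\top,\qquad w\in W.
\]

\begin{lemma}[Trace]\label{lem:trace}
Let $x_i$ and $y_j$ be the columns of $L$ and $R$, and let $\mathbf e_a$ denote coordinate vectors. At an interpolator, $\frac12\tr D^2f(\theta)=S(L,R):=S_B(L)+S_C(R)+S_A(L,R)$, where
\[
S_B(L)=\sum_{i,\,b\le q}\|x_i\mathbf e_b^\top\|_\Gamma^2,\qquad
S_C(R)=\sum_{j,\,a\le p}\|\mathbf e_ay_j^\top\|_\Gamma^2,\qquad
S_A(L,R)=\alpha\sum_{\sigma,i,j}\|x_i*_\sigma y_j\|_\Gamma^2.
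\]
\end{lemma}
\begin{proof}
At a zero of $f$, the second derivative in a parameter is twice the squared $\Gamma$-norm of the first derivative of $g_\theta$. The derivatives of $g_\theta$ in $B_{ib}$, $C_{aj}$, and $(A_\sigma)_{ij}$ are $x_i\mathbf e_b^\top$, $\mathbf e_ay_j^\top$, and $\sqrt\alpha\,x_i*_\sigma y_j$.
\end{proof}

These formulas define $S(L,R)$ for any pair with equally many columns, whether or not it comes from a network. Changing the teacher's basis by $Z$ gives the pair $(L_\nat Z,R_\nat Z^{-\top})$, and every factorization of $H_\nat$ with $r$ columns has this form. Put
\[
S_\nat=\min_{Z\text{ invertible}}S(L_\nat Z,R_\nat Z^{-\top}).
\]
The minimum is attained, because $S_B$ controls $Z$ and $S_C$ controls $Z^{-1}$. For $n=1$, this is a finite-horizon version of $L_2$-sensitivity minimization in filter design \cite{GL}. The next lemma is an orthogonal form of Kalman's decomposition \cite{Kal}.

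\begin{lemma}[Compression]\label{lem:compress}
If $LR^\top$ has rank $r$, then there is an orthogonal matrix $O$ with $LO=[L_1,L_2]$ and $RO=[R_1,R_2]$, where $L_1,R_1$ have $r$ columns and $L_1R_1^\top=LR^\top$. Moreover,
\begin{equation}\label{eq:compress}
S(L,R)\ge S(L_1,R_1)+S_B(L_2)+S_C(R_2).
\end{equation}
In particular, every factorization of $H_\nat$ satisfies $S(L,R)\ge S_\nat$.
\end{lemma}
\begin{proof}
Let $\mathcal V$ be the orthogonal complement of $\ker L\cap\ran R^\top$ inside $\ran R^\top$. It has dimension $r$, and its orthogonal projector satisfies $LP_{\mathcal V}R^\top=LR^\top$. Let the first $r$ columns of $O$ span $\mathcal V$. The function $S$ is invariant under a common rotation of $L$ and $R$. It is a sum of nonnegative terms indexed by columns and pairs of columns, which gives \eqref{eq:compress}.
\end{proof}

\begin{lemma}[From the Hankel matrix to all lengths]\label{lem:all}
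If every interpolator with $S(L,R)\le S_\nat$ has $E=0$, then exact recovery holds.
\end{lemma}
\begin{proof}
For such an interpolator, \eqref{eq:compress} forces $S(L,R)=S_\nat$, $L_2=0$, and $R_2=0$. The value $S_\nat$ is attained at every width by padding a copy of the teacher with zeros. Hence flat minima exist, and after a rotation each has $L=[L_\nat Z,0]$ and $R=[R_\nat Z^{-\top},0]$.

The empty word gives the required form of $B$ and $C$. The identities $A_\sigma(A_vB)=A_{\sigma v}B$ for $v\in W_0$ determine the first $r$ columns of $A_\sigma$. The identities $(CA_u)A_\sigma=CA_{u\sigma}$ for $u\in W_0$ determine its first $r$ rows. Together they give the required block form.
\end{proof}

\section{A projection inequality for flat solutions}\label{sec:proj}

In Sections~\ref{sec:proj}--\ref{sec:short} we write $\gamma=n\alpha$ and scale the loss so that $\kappa^{-1}I\preceq\Gamma\preceq I$. Then
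\begin{equation}\label{eq:bounds}
\kappa^{-1}\|L\|_F^2\le S_B(L)\le d\|L\|_F^2,\qquad S_A(L,R)\le\gamma T\|L\|_F^2\|R\|_F^2,
\end{equation}
and $S_C$ obeys the same bounds as $S_B$. The bound on $S_A$ follows from Cauchy--Schwarz, since a word has at most $T$ decompositions $u\sigma v$. Define
\[
h=\|H_\nat\|_*,\qquad N=\kappa S_\nat,\qquad M=d+\gamma TN.
\]
By \eqref{eq:bounds}, we have $2h\le N\le\kappa(2dh+\gamma Th^2)$. Any pair with $S(L,R)\le S_\nat$ satisfies $\|L\|_F^2+\|R\|_F^2\le N$.

Fix an interpolator with $S(L,R)\le S_\nat$. Define two quadratic forms and two projections, in the following order.
\begin{itemize}
\item Let $Q(x)=S_B(x)+S_A(x,R)$. Let $\Pi$ be the $Q$-orthogonal projection onto $\ran L_\nat$, and put $\bar L=\Pi L$.
\item Let $Q'(y)=S_C(y)+S_A(\bar L,y)$. Let $\Pi'$ be the $Q'$-orthogonal projection onto $\ran R_\nat$, and put $\bar R=\Pi'R$.
\end{itemize}

\begin{lemma}[Projection inequality]\label{lem:proj}
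We have $\|\bar L\|_F^2\le N$, and both $Q$ and $Q'$ lie between $\kappa^{-1}I$ and $MI$. Moreover,
\begin{equation}\label{eq:key}
S_B(L-\bar L)+S_C(R-\bar R)\le3M\,\|\Pi E\Pi'^\top\|_*,
\end{equation}
and $(L-\bar L)(R-\bar R)^\top=(I-\Pi)E(I-\Pi')^\top$.
\end{lemma}
\begin{proof}
Since $S(L,R)=\sum_iQ(x_i)+S_C(R)$, Pythagoras' theorem gives $S(\bar L,R)\le S(L,R)-S_B(L-\bar L)$. Repeating this step for the second factor gives
\begin{equation}\label{eq:pyth}
S(\bar L,\bar R)\le S_\nat-S_B(L-\bar L)-S_C(R-\bar R).
\end{equation}
Thus $\|\bar L\|_F^2+\|\bar R\|_F^2\le N$, and the bounds on $Q,Q'$ follow from \eqref{eq:bounds}.

Both projections fix the teacher's factors. This proves the last identity of the lemma, and it also gives $\bar L\bar R^\top=H_\nat+\Pi E\Pi'^\top$. Hence $\nu:=\|\Pi E\Pi'^\top\|_*\le N/2+h\le N$. Write $\Pi E\Pi'^\top=L_0R_0^\top$ with $\|L_0\|_F^2=\|R_0\|_F^2=\nu$. The pair $([\bar L,-L_0],[\bar R,R_0])$ factorizes $H_\nat$. By Lemma~\ref{lem:compress} and \eqref{eq:bounds},
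\[
S_\nat\le S(\bar L,\bar R)+2M\nu+\gamma T\nu^2\le S(\bar L,\bar R)+3M\nu.
\]
Combining this with \eqref{eq:pyth} proves \eqref{eq:key}.
\end{proof}

Inequality \eqref{eq:key} plays the role of the splitting into tangent and normal parts in nuclear norm recovery \cite{CR}. Let $U$ and $V$ be matrices whose columns are orthonormal bases of $\ran L_\nat$ and $\ran R_\nat$. Since $\Pi=U(U^\top QU)^{-1}U^\top Q$, for $j\le s+1$ we have
\begin{equation}\label{eq:Pi}
\begin{gathered}
\|\Pi\|\le\kappa M,\qquad\|P_{>s}\Pi\|\le\kappa M\|P_{\ge j}U\|,\\
\|\Pi P_{>s}\|\le\kappa M\|P_{\ge j}U\|+\kappa\|P_{<j}QP_{>s}\|.
\end{gathered}
\end{equation}
The same bounds hold for $\Pi'$, $V$, and $Q'$. The next lemma shows that it suffices for the projections to nearly ignore long words.

\begin{lemma}[Recovery criterion]\label{lem:criterion}
Let $W=\Sigma^{\le T}$, $s\ge0$, $2s+1\le T$, and $P=P_{>s}$. If
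\[
\eta:=\max\{\|P\Pi\|,\|\Pi P\|,\|P\Pi'\|,\|\Pi'P\|\}\le\frac1{7\kappa^2M^2\sqrt{rT}},
\]
then $E=0$.
\end{lemma}
\begin{proof}
A word with length in $(T,2T]$ occurs in at most $T$ blocks of $E$. At least one of these blocks has $|u|,|v|>s$. Therefore $\|PEP\|_F\ge T^{-1/2}\|E\|_F$. The left side of \eqref{eq:key} is then at least
\[
\frac2\kappa\|P(I-\Pi)E(I-\Pi')^\top P\|_F\ge\frac2\kappa\big(T^{-1/2}-3\eta\big)\|E\|_F\ge\frac{8\|E\|_F}{7\kappa\sqrt T}.
\]
Interpolation gives $(I-P)E(I-P)=0$, so $E=PE+(I-P)EP$. Since $\Pi$ has rank $r$, the right side of \eqref{eq:key} is at most
\[
3M\sqrt r\cdot2\eta\kappa M\|E\|_F\le\frac{6\|E\|_F}{7\kappa\sqrt T}.\qedhere
\]
\end{proof}

\section{Exact recovery below the threshold: automata and state-space models}\label{sec:recovery}

Let $\Gamma_0$ be obtained from $\Gamma$ by deleting all entries that couple words of different lengths. It also lies between $\kappa^{-1}I$ and $I$. The main result of this section is deterministic.

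\begin{thm}[Exact recovery]\label{thm:main}
There is a numerical constant $K_0$ with the following property. Let $W=\Sigma^{\le T}$ with $T>\ell$, let $j=\lfloor(T-1)/6\rfloor$, and put
\[
\varepsilon=\max\{\|P_{\ge j}U\|,\|P_{\ge j}V\|\},\qquad\delta=\|\Gamma-\Gamma_0\|,\qquad\Lambda=\kappa+d+r+T+\gamma+h.
\]
If $\varepsilon+\delta\le\Lambda^{-K_0}$, then exact recovery holds.
\end{thm}

The form $Q$ depends on the student. We therefore first show that a student as flat as the teacher has small hidden states on long words.

\begin{lemma}[Decay of the student's states]\label{lem:tail}
Suppose that $\varepsilon\le1/2$ and $\kappa\delta\le1$. Every interpolator with $S(L,R)\le S_\nat$ satisfies
\[
\|P_{>2j}R\|_F^2\le\kappa N(2\delta+9M\varepsilon^2).
\]
\end{lemma}
\begin{proof}
Let $S^0$ be the function $S$ with $\Gamma_0$ in place of $\Gamma$. Each of $S$ and $S^0$ is at most $1+\kappa\delta$ times the other. Split $S^0=S^0_{\rm short}+S^0_{\rm long}$, according to whether the arrays in Lemma~\ref{lem:trace} are evaluated at a word of length at most $2j$.

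The short part depends only on $P_{\le2j}L$ and $P_{\le2j}R$. Since $4j\le T$, these matrices factorize $P_{\le2j}H_\nat P_{\le2j}$, which has rank $r$ because $\varepsilon<1$. The proof of Lemma~\ref{lem:compress} therefore gives a pair $(\tilde L,\tilde R)=(L_\nat Z,R_\nat Z^{-\top})$ with
\[
S^0_{\rm short}(\tilde L,\tilde R)\le S^0_{\rm short}(L,R)\le2S_\nat.
\]
It follows that $\|\tilde L\|_F^2+\|\tilde R\|_F^2\le2N/(1-\varepsilon^2)\le3N$.

On words longer than $2j$, we have $x*_\sigma y=(P_{\ge j}x)*_\sigma y+(P_{<j}x)*_\sigma(P_{\ge j}y)$. Hence
\[
S^0_{\rm long}(\tilde L,\tilde R)\le3dN\varepsilon^2+4\gamma T\varepsilon^2\|\tilde L\|_F^2\|\tilde R\|_F^2\le9MN\varepsilon^2.
\]
Since $S^0(\tilde L,\tilde R)\ge(1-\kappa\delta)S_\nat$, we obtain $S^0_{\rm short}(L,R)\ge(1-\kappa\delta)S_\nat-9MN\varepsilon^2$. On the other hand,
\[
S^0_{\rm short}(L,R)+\kappa^{-1}\|P_{>2j}R\|_F^2\le S^0(L,R)\le(1+\kappa\delta)S_\nat.
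\]
Subtracting the two estimates proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an interpolator with $S(L,R)\le S_\nat$. Let $x$ and $x'$ be unit vectors supported on lengths less than $j$ and greater than $3j$, respectively. Replacing $\Gamma$ by $\Gamma_0$ changes $\langle x,Qx'\rangle$ by at most $\delta M$. After this replacement, the term $S_B$ contributes nothing. The array $x'*_\sigma y$ is supported on lengths at least $3j+2$, and there $x*_\sigma y=x*_\sigma P_{>2j}y$. By Cauchy--Schwarz and \eqref{eq:bounds},
\[
\|P_{<j}QP_{>3j}\|\le\delta M+\gamma T\sqrt N\,\|P_{>2j}R\|_F.
\]
Lemma~\ref{lem:tail} bounds the last factor. The same estimate holds for $Q'$ with $\bar L$ in place of $R$, and $\|P_{>2j}\bar L\|_F\le\varepsilon\sqrt N$.

Both $M$ and $N$ are bounded by fixed powers of $\Lambda$. Thus \eqref{eq:Pi} with $s=3j$ gives $\eta\le\Lambda^{K}(\varepsilon+\sqrt\delta)$ for a numerical constant $K$. For $K_0$ large enough, Lemmas~\ref{lem:criterion} and~\ref{lem:all} complete the proof.
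\end{proof}

For the applications we record how the teacher grows. Put
\[
\hat A_\sigma=\sqrt\alpha\,A_{\nat,\sigma},\qquad\cT=\sum_\sigma\hat A_\sigma\otimes\hat A_\sigma,\qquad m_t=\sum_{|w|=t}\|g_\nat(w)\|_F^2.
\]
The matrix $\cT$ has spectral radius $n\alpha\rho^2$. With constants independent of $t$,
\begin{equation}\label{eq:growth}
c\,m_t\le\|\cT^t\|_F\le\sum_{|w|=t}\|\hat A_w\|_F^2\le K(m_t+\dots+m_{t+2\ell}).
\end{equation}
Indeed, $\cT^t=\sum_{|w|=t}\hat A_w\otimes\hat A_w$, and $m_t$ is a fixed linear function of this matrix. By minimality, $\hat A_w$ is a fixed linear function of the values $g_\nat(uwv)$ with $|u|,|v|\le\ell$.

\begin{cor}[Weighted automata and regular languages]\label{cor:auto}
Suppose that $\gamma\rho^2<1$. For all large $T$ the following hold.
\begin{enumerate}
\item Exact recovery holds for the loss \eqref{eq:loss}.
\item Draw independent words from $W=\Sigma^{\le T}$ with probabilities proportional to $(\gamma/n)^{|w|}$. If each word has expected count at least $12\log(2|W|/\beta)$, then exact recovery holds for the empirical square loss with probability at least $1-\beta$.
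\end{enumerate}
For a regular language with labels $\pm1$ and $\gamma=1-1/\tau$ with $\tau\ge2$, it suffices that $T\ge K\tau\log\tau$, where $K$ depends only on the language.
\end{cor}
\begin{proof}
In the first case $\Gamma=I$. In the second, Chernoff's bound places every count between $1/2$ and $3/2$ times its mean, so we may take $\kappa=3$. In both cases $\delta=0$.

The least singular values of $L_\nat$ and $R_\nat$ are bounded below for $T\ge\ell$. By \eqref{eq:growth}, the quantity $h$ stays bounded and $\varepsilon$ decays exponentially in $T$. Theorem~\ref{thm:main} therefore applies. For a regular language we have $m_t=\gamma^t$. Hence $h\le K\tau$ and $\varepsilon^2\le K\tau e^{-j/\tau}$, uniformly in $\tau\ge2$, which gives the last claim.
\end{proof}

\begin{cor}[State-space models]\label{cor:ssm}
Let $n=\alpha=1$, and suppose that $A_\nat$ has spectral radius $\rho<1$. Draw $m$ independent input sequences $z_0,\dots,z_T$ with independent $N(0,I_q)$ terms. For each, observe the final output $\sum_{t=0}^TC_\nat A_\nat^tB_\nat z_{T-t}$. There is a numerical constant $K$ such that, if
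\[
T\ge K\,\frac{r+\log(d+T+h)}{1-\rho}\qquad\text{and}\qquad m\ge(d+T+h)^K,
\]
then exact recovery holds for the empirical square loss with probability at least $1-2e^{-T}$.
\end{cor}
\begin{proof}
Take $\Gamma=\frac12I_p\otimes\widehat\Omega$, where $\widehat\Omega$ is the sample covariance of the stacked inputs. With the stated probability, $\|\widehat\Omega-I\|=O(\sqrt{qT/m})$ \cite[Section 4.7]{Ver}. Thus we may take $\kappa=4$, and $\delta\le\|\widehat\Omega-I\|$.

To bound $\varepsilon$, choose the teacher's basis so that $A^\top A+C^\top C=I$, dropping the subscript $\nat$. This is possible because the observability Gramian is positive definite. Telescoping gives $\|P_{\ge j}L_\nat x\|^2=\|A^jx\|^2-\|A^{T+1}x\|^2$, and hence $\|P_{\ge j}U\|\le\|A^j\|$.

Let $|z|=(1+\rho)/2$. Since $A$ is a contraction, so is $(A-zI)(I-\bar zA)^{-1}$. Its least singular value is therefore at least the modulus of its determinant, which is at least
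\[
\Big(\frac{|z|-\rho}{1-|z|\rho}\Big)^r=(2+\rho)^{-r}.
\]
This gives $\|(A-zI)^{-1}\|\le2\cdot3^r/(1-\rho)$. By Cauchy's formula,
\[
\|A^j\|\le\frac{2\cdot3^r}{1-\rho}\Big(\frac{1+\rho}2\Big)^{j}.
\]
Transposing the teacher gives the same bound for $\|P_{\ge j}V\|$. The assumption on $T$ implies $r\le T$ and $1/(1-\rho)\le T$, so Theorem~\ref{thm:main} applies.
\end{proof}

\section{Exact recovery from short and small training sets}\label{sec:short}

A steep discount reduces the required length to the minimum, even for an unstable teacher.

\begin{thm}[Optimal length]\label{thm:short}
Fix a teacher and $T\ge2\ell+1$; for example, $T=2r-1$. There is $\gamma_0>0$ such that exact recovery holds for the loss \eqref{eq:loss} whenever $\gamma<\gamma_0$.
\end{thm}
\begin{proof}
As $\gamma\to0$, the quantities $h$, $N$, and $M$ stay bounded. For $x\in\RR^r$,
\[
\|L_\nat x\|^2\ge c\gamma^\ell\|x\|^2\qquad\text{and}\qquad\|P_{>\ell}L_\nat x\|^2\le K\gamma^{\ell+1}\|x\|^2.
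\]
Thus $\|P_{>\ell}U\|=O(\sqrt\gamma)$, and likewise for $V$. Moreover, $\|Q-qI\|$ and $\|Q'-pI\|$ are at most $\gamma TN$. Now \eqref{eq:Pi} with $s=\ell$ and $j=\ell+1$ gives $\eta=O(\sqrt\gamma)$, uniformly over the student and its width. Apply Lemmas~\ref{lem:criterion} and~\ref{lem:all}.
\end{proof}

For $n\ge2$, the set $\Sigma^{\le2r-1}$ is exponentially large. The next theorem gives an analogue for flat minima of Gold's polynomial-size characteristic samples \cite{Gold}.

\begin{thm}[Polynomially many examples]\label{thm:small}
For every teacher there are a set $W$ of at most $24nr^4$ words, each of length at most $2r-1$, and weights $\pi_w>0$, such that exact recovery holds for the loss $\sum_{w\in W}\pi_w\|G_\theta(w)-G_\nat(w)\|_F^2$.
\end{thm}
\begin{proof}
\emph{The training set.} Order words by length and then lexicographically. Keep $u$ if the rows of $C_\nat A_{\nat,u}$ are not all in the span of the earlier rows. The kept set is closed under prefixes and has at most $r$ words. The same procedure for the columns of $A_{\nat,v}B_\nat$ gives a set closed under suffixes. Let $W_0$ consist of all contiguous subwords of the kept words. It has at most $2r^2$ elements, each of length at most $r-1$. Put
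\[
W_1=W_0\cup W_0\Sigma\cup\Sigma W_0,\qquad W=W_0W_1\cup W_1W_0.
\]
The set $W$ is spanning, is closed under contiguous subwords, and satisfies the stated bounds.

For $\omega\in(0,1)$, let $\omega_w$ equal $1$ on $W_0$, $\omega^2$ on $W_1\setminus W_0$, and $\omega^3$ elsewhere. Take $\pi_w=\alpha^{|w|}\omega_w$ with $\alpha\le1$. Then $\Gamma$ is multiplication by $\omega_w$. We write $\Omega$ for the same multiplication on the columns of $L$ or $R$. Below, $K$ and $c$ are independent of $\omega$, $\alpha$, and the student.

Fix an interpolator with $S(L,R)\le S_\nat$, and put
\[
\Delta=\|\Omega^{1/2}(I-\Pi)E(I-\Pi')^\top\Omega^{1/2}\|_F.
\]
The left side of \eqref{eq:key} is at least $2\Delta$.

\emph{The quantity $\Delta$ controls $E$.} For $u,v\in W\setminus W_0$ there are relations
\[
(L_\nat)_u=\sum_{u_0\in W_0}F_{uu_0}(L_\nat)_{u_0},\qquad(R_\nat)_v=\sum_{v_0\in W_0}F'_{vv_0}(R_\nat)_{v_0}
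\]
that involve only $|u_0|\le|u|$ and $|v_0|\le|v|$. Their coefficients are therefore bounded uniformly in $\alpha\le1$. Define
\[
\tilde E_{u,v}=E_{u,v}-\sum_{u_0}F_{uu_0}E_{u_0,v}-\sum_{v_0}E_{u,v_0}F_{vv_0}'^\top+\sum_{u_0,v_0}F_{uu_0}E_{u_0,v_0}F_{vv_0}'^\top.
\]
This expression is unchanged when $E$ is replaced by $(I-\Pi)E(I-\Pi')^\top$. Consequently,
\begin{equation}\label{eq:reduced}
\|\tilde E_{u,v}\|_F\le K\Delta(\omega_u\omega_v)^{-1/2}.
\end{equation}

We claim that $\|e(uv)\|_F\le K\Delta\omega^{-5/2}$ for $u\in W$ and $v\in W_0$, and argue by induction on $|u|$. For the empty word $u$, we have $e(uv)=0$. Now write $u=u'\sigma$. If $\sigma v\in W_0$, the induction hypothesis applies. If $u'\in W_0$, then $uv\in W$ and $e(uv)=0$. In the remaining case, since $e$ vanishes on $W_0W_1$,
\[
e(uv)=\tilde E_{u',\sigma v}+\sum_{v_0}e(u'v_0)F_{\sigma v,v_0}'^\top.
\]
Here $\omega_{\sigma v}=\omega^2$, so \eqref{eq:reduced} and the induction hypothesis prove the claim. By symmetry, the claim also holds for $u\in W_0$ and $v\in W$. Another use of \eqref{eq:reduced} gives $\|E\|_F\le K\Delta\omega^{-3}$.

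\emph{Conclusion.} A nonzero block $E_{u,v}$ with an index in $W_0$ has its other index outside $W_1$, so $\omega_u\omega_v=\omega^3$. If neither index is in $W_0$, then $\omega_u\omega_v\le\omega^4$. Therefore $\|\Omega E\Omega\|_F\le K\sqrt\omega\,\Delta$.

The bounded relations above imply $U^\top\Omega U\succeq cI$. For fixed $\omega$ and $\alpha\to0$, we have $M\to d$ and $Q=q\Omega+O_\omega(\alpha)$. Hence
\[
\Pi=U(U^\top\Omega U)^{-1}U^\top\Omega+O_\omega(\alpha),
\]
and similarly for $\Pi'$. Inequality \eqref{eq:key} now gives $2\Delta\le(K\sqrt\omega+O_\omega(\alpha))\Delta$. Choosing first $\omega$ and then $\alpha$ small forces $\Delta=0$, and so $E=0$. Lemma~\ref{lem:all} completes the proof.
\end{proof}

\section{Failure of flat solutions at and above the threshold}\label{sec:fail}

We return to the loss \eqref{eq:loss}, and measure extrapolation by
\[
\err(\theta)=\frac1T\sum_{t=T+1}^{2T}\rho^{-2t}\,\EE_{|w|=t}\|G_\theta(w)-G_\nat(w)\|_F^2.
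\]

\begin{thm}[Failure]\label{thm:fail}
Suppose that the teacher is nondefective and $\lambda:=\gamma\rho^2\ge1$. There are $c>0$ and $T_0$, depending only on the teacher and $\gamma$, such that for $T\ge T_0$ and $k\ge2rT$, every $1.07$-flat interpolator has $\err(\theta)\ge c$.
\end{thm}

For a regular language, this locates the required length up to a logarithm. If $\gamma=1-1/\tau$ and $T\le\tau/100$, then all the weights $\gamma^t$ lie in $[0.99,1]$. A $1.05$-flat interpolator for this loss is then $1.07$-flat for $\gamma=1$. Recovery therefore fails for $T_0\le T\le\tau/100$, while Corollary~\ref{cor:auto} guarantees it for $T\ge K\tau\log\tau$.

Throughout this section we write \eqref{eq:loss} in the form \eqref{eq:general} with $\alpha=1/(n\rho^2)$ and $\Gamma=\diag(\lambda^{|w|})$. The matrix $\cT$ then has spectral radius one. By \eqref{eq:growth}, the teacher is nondefective exactly when the powers of $\cT$ are bounded. This holds, in particular, in the generic case that $\cT$ is diagonalizable. Counting the occurrences of each word gives
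\begin{equation}\label{eq:sizes}
\|H_\nat\|_F\le KT,\qquad\|E\|_F\le T\sqrt{\err(\theta)}.
\end{equation}

The proof has two parts. We first show that an accurate student cannot be much flatter than the teacher. We then construct a student that is.

\subsection{A lower bound for accurate students}

For a tuple $J=(J_i)$ of square matrices, write $|J|^2=\sum_i\|J_i\|_F^2$ and define
\[
\cp(J)=\inf_{Z\text{ invertible}}|ZJZ^{-1}|^2.
\]
This is the minimal squared length on an orbit, studied by Kempf and Ness \cite{KN}. Such quantities are known to be continuous in fixed dimension; see \cite{GGOW} for operator scaling. We need an estimate that is uniform in the dimension.

\begin{lemma}[Dimension-free stability]\label{lem:stable}
For all $\varrho,b,\eta>0$ there is $\delta>0$ with the following property, in every dimension. If $\sum_i\operatorname{rank}J_i\le\varrho$, $|J|\le b$, and $|J'-J|\le\delta$, then $\cp(J')\ge\cp(J)-\eta$.
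\end{lemma}
\begin{proof}
Fix $Z$. By the singular value decomposition, we may assume $Z=\diag(e^{s_a})$. Let $\mu_a$ be the squared length of the projection of $\mathbf e_a$ onto the span of all rows and columns of the $J_i$. Then
\[
\sum_a\mu_a\le2\varrho,\qquad\sum_i(J_i)_{aa'}^2\le b^2\mu_a\mu_{a'}.
\]
Fix $\beta,D>0$, and place mass $\mu_a$ at the point $s_a\in\RR$. There is a set $\mathcal N$ of at most $2\varrho/\beta$ points such that each component of $\RR\setminus\mathcal N$ has mass at most $\beta$. Let $\psi$ be a primitive of the indicator of $\mathcal N+[-D,D]$. It is nondecreasing and $1$-Lipschitz, and its oscillation is at most $4\varrho D/\beta$.

If an interval $[s,s']$ meets $\mathcal N$, then $\psi(s')-\psi(s)\ge\min\{s'-s,D\}$. Therefore
\[
e^{2(\psi(s_a)-\psi(s_{a'}))}\le e^{2(s_a-s_{a'})}+e^{-2D}+\mathbf 1\{s_a,s_{a'}\text{ lie in the same component}\}.
\]
Put $Z_1=\diag(e^{\psi(s_a)})$. Multiplying by $\sum_i(J'_i)_{aa'}^2$ and summing gives
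\[
|Z_1J'Z_1^{-1}|^2\le|ZJ'Z^{-1}|^2+e^{-2D}(b+\delta)^2+4b^2\varrho\beta+2\delta^2.
\]
On the other hand, $|Z_1J'Z_1^{-1}|\ge\cp(J)^{1/2}-e^{4\varrho D/\beta}\delta$. Choose $D$ large, then $\beta$ small, and finally $\delta$ small. None of these choices depends on $Z$.
\end{proof}

For an array $\phi$ on $W$ and a letter $\sigma$, define the \emph{test matrix} $\Phi$ with blocks $\Phi_{u,v}=\phi(u\sigma v)$, where $\phi$ is zero outside $W$. Then
\begin{equation}\label{eq:test}
(L^\top\Phi R)_{ij}=\langle\phi,x_i*_\sigma y_j\rangle,\qquad\|\Phi\|\le\sum_{t=1}^T\|\phi_t\|,
\end{equation}
where $\phi_t$ is the restriction of $\phi$ to length $t$. To see the norm bound, note that the test matrix of $\phi_t$ maps distinct lengths to distinct lengths, through blocks of norm at most $\|\phi_t\|$.

\begin{lemma}[Accurate students]\label{lem:accurate}
For every $\eta>0$ there is $c>0$, independent of $T$ and $k$, with the following property. Let $(\Phi_i)$ be at most $nr^2$ test matrices, each of norm at most $b$. Every interpolator with $\err(\theta)\le c$ satisfies
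\[
\sum_i\|L^\top\Phi_iR\|_F^2\ge\cp\big((L_\nat^\top\Phi_iR_\nat)_i\big)-\eta b^2T^2.
\]
\end{lemma}
\begin{proof}
We first observe that the infimum of the left side over all factorizations of $H$ equals $\cp((H^\top\Phi_i)_i)$. If $R$ is square and invertible, then $L^\top\Phi_iR=R^{-1}H^\top\Phi_iR$. The general case reduces to this one. After a common rotation, delete the zero columns of $R$ and the matching columns of $L$, so that $R$ has independent columns. This preserves $H$ and does not increase the sum. Then complete $R$ to an invertible matrix with arbitrarily small columns, appending zero columns to $L$.

By \eqref{eq:sizes}, Lemma~\ref{lem:stable} applies to the tuples $(H_\nat^\top\Phi_i/(bT))_i$ and $(H^\top\Phi_i/(bT))_i$ when $c$ is small. Finally, for $H_\nat$ the compression in Lemma~\ref{lem:compress} reduces the infimum to factorizations with $r$ columns. Hence $\cp((H_\nat^\top\Phi_i)_i)=\cp((L_\nat^\top\Phi_iR_\nat)_i)$.
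\end{proof}

Since the powers of $\cT$ are bounded, their Ces\`aro averages converge to the spectral projector $\cT_\infty$ for the eigenvalue $1$. The matrix $I-\cT$ is invertible on the kernel of this projector, so
\begin{equation}\label{eq:cesaro}
\sup_s\Big\|\sum_{a<s}(\cT^a-\cT_\infty)\Big\|<\infty.
\end{equation}
Define
\[
X_a=\sum_{|u|=a}\hat A_u^\top C_\nat^\top C_\nat\hat A_u,\qquad Y_b=\sum_{|v|=b}\hat A_vB_\nat B_\nat^\top\hat A_v^\top.
\]
These are linear functions of $\cT^a$ and $\cT^b$. They have Ces\`aro limits $X,Y\succeq0$ and satisfy the analogue of \eqref{eq:cesaro}.

\begin{lemma}[Nondegeneracy]\label{lem:positive}
The number $c_0:=\cp((X\hat A_\sigma Y)_\sigma)$ is positive.
\end{lemma}
\begin{proof}
We have $\tr(X_aY_b)=m_{a+b}$. By \eqref{eq:growth} and $\|\cT^t\|_F\ge1$, the sums $m_t+\dots+m_{t+2\ell}$ are bounded below. Thus $\tr(XY)>0$, and $\mathcal Y:=\ran(XY)$ is nonzero.

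The identities $X=\sum_\sigma\hat A_\sigma^\top X\hat A_\sigma$ and $Y=\sum_\sigma\hat A_\sigma Y\hat A_\sigma^\top$ imply
\[
\hat A_\sigma\ker X\subset\ker X,\qquad\sum_\sigma\hat A_\sigma\ran Y=\ran Y.
\]
For positive semidefinite matrices, $(XY)^2$ and $XY$ have the same rank. Hence $Y\mathcal Y$ and $\ran Y$ agree modulo $\ker X$. It follows that $\sum_\sigma X\hat A_\sigma Y\mathcal Y=\mathcal Y$. The matrices $X\hat A_\sigma Y$ therefore have nonzero products of every length.

If $c_0$ were zero, every polynomial in these matrices without constant term would have spectral radius zero. An algebra of nilpotent matrices is nilpotent, which is a contradiction.
\end{proof}

\subsection{Students with a clock}

A \emph{clock} is a pair of sequences $\zeta_a=(\mathsf S^\top)^a\zeta_0$ and $\xi_b=\mathsf S^b\xi_0$ with $\zeta_0^\top\mathsf S^t\xi_0=1$ for $0\le t\le T$. Given a clock, the network
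\[
(C_\nat\otimes\zeta_0^\top,\ A_{\nat,\sigma}\otimes\mathsf S,\ B_\nat\otimes\xi_0)
\]
interpolates. To compute its trace, let $x_i,y_j$ now denote the columns of $L_\nat,R_\nat$, and consider the $r^2\times r^2$ Gram matrix
\[
F_T=\Big(\sum_\sigma\langle x_i*_\sigma y_j,\ x_{i'}*_\sigma y_{j'}\rangle\Big)_{(i,j),(i',j')}
=\sum_{t=1}^T\sum_{a,b=1}^t\mathcal K_t(a,b).
\]
Here $\mathcal K_t(a,b)$ collects the words of length $t$ in which the letter $\sigma$ is taken at position $a$ in the first convolution and at position $b$ in the second.

The diagonal terms $\mathcal K_t(a,a)=nX_{a-1}\otimes Y_{t-a}$ are bounded, and $\mathcal K_t(b,a)=\mathcal K_t(a,b)^\top$. For $a<b$, the relevant words have the form $u\sigma w\sigma v$. Each of $\hat A_u,\hat A_w,\hat A_v$ occurs once in each convolution. Summing over $u,w,v$ therefore gives
\begin{equation}\label{eq:trilinear}
\mathcal K_t(a,b)=\Psi(\cT^{a-1},\cT^{b-a-1},\cT^{t-b})
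\end{equation}
for a fixed trilinear map $\Psi$. By Lemma~\ref{lem:trace}, the network with a clock satisfies
\begin{equation}\label{eq:clock}
S_A=\alpha\sum_{t,a,b}\lambda^t\,\chi_t(a,b)\tr\mathcal K_t(a,b),\qquad
S_B+S_C\le K\sum_{t=0}^T\lambda^t(\|\zeta_t\|^2+\|\xi_t\|^2),
\end{equation}
where $\chi_t(a,b)=\langle\zeta_{a-1},\zeta_{b-1}\rangle\langle\xi_{t-a},\xi_{t-b}\rangle$. Both clocks below have dimension at most $2T$ when $T$ is large. Padding with zeros gives any larger width at the same trace.

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
\textbf{The case $\lambda>1$.} Choose $z\in(0,1)$ with $z^2\lambda>1$. On coordinates $0,\dots,T$, let $\mathsf S$ be $z$ times the forward shift, and take
\[
\xi_b=z^b\mathbf e_b,\qquad\zeta_a=\sum_{b\le T-a}z^{-b}\mathbf e_b.
\]
Then $\chi_t(a,b)=0$ for $a\ne b$, and $\chi_t(a,a)\le Kz^{-2(T-t)}$. By \eqref{eq:clock}, this student has $S=O(T\lambda^T)$.

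For the lower bound, let $\phi$ be the restriction of $g_\nat$ to lengths in $(T-D,T]$, and let $\Phi_\sigma$ be its test matrices. We have $\|\phi\|^2\le KD$ and $\|\Phi_\sigma\|\le KD$. By \eqref{eq:cesaro},
\[
L_\nat^\top\Phi_\sigma R_\nat=\sum_{T-D\le a+b<T}X_a\hat A_\sigma Y_b=TD\,X\hat A_\sigma Y+O(T+D^2).
\]
Fix $D$ large. By Lemmas~\ref{lem:stable} and~\ref{lem:positive}, this tuple has $\cp$ at least $c_0(TD)^2/2$ for large $T$. Now \eqref{eq:test} and Lemma~\ref{lem:accurate} show that every interpolator with sufficiently small error has
\[
S_A\ge\alpha\lambda^{T-D}\|\phi\|^{-2}\sum_\sigma\|L^\top\Phi_\sigma R\|_F^2\ge cT^2\lambda^T.
\]
Its trace therefore exceeds the infimum by a factor of order $T$.

\medskip\noindent
\textbf{The case $\lambda=1$.} Let $F_\infty$ be the symmetric part of $\Psi(\cT_\infty,\cT_\infty,\cT_\infty)$. In a weighted sum of the terms \eqref{eq:trilinear}, we may replace the three powers by $\cT_\infty$, one at a time. By \eqref{eq:cesaro} and summation by parts, the error is at most a constant times the total variation of the weights. Here the weights are viewed as a function of the three exponents, extended by zero for $t>T$. For constant weights this gives
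\begin{equation}\label{eq:FT}
F_T=\tfrac13T^3F_\infty+O(T^2).
\end{equation}

For a tuple of $r\times r$ matrices, $|ZJZ^{-1}|^2$ is a linear function of $F=\sum_i\operatorname{vec}(J_i)\operatorname{vec}(J_i)^\top$. We may thus write $\cp(F)$ for $\cp(J)$. This function is continuous on positive semidefinite matrices. It is upper semicontinuous as an infimum, and lower semicontinuous by Lemma~\ref{lem:stable} applied to the columns of $F^{1/2}$.

Put $c_1=\cp(F_\infty)$. To see that $c_1>0$, take $\phi=g_\nat$ on all of $W$. Then $\|\phi\|^2\le KT$ and $L_\nat^\top\Phi_\sigma R_\nat=\frac12T^2X\hat A_\sigma Y+O(T)$. By Cauchy--Schwarz and Lemma~\ref{lem:positive},
\[
\cp(F_T)\ge\|\phi\|^{-2}\cp\big((L_\nat^\top\Phi_\sigma R_\nat)_\sigma\big)\ge cT^3
\]
for large $T$. Together with \eqref{eq:FT}, this gives $c_1>0$.

\emph{Lower bound.} For each $\sigma$, take an orthonormal basis of the span of the teacher's arrays $x_i*_\sigma y_j$. This produces at most $nr^2$ test matrices, each of norm at most $\sqrt T$. By Parseval's identity, the tuple $(L_\nat^\top\Phi_iR_\nat)_i$ has Gram matrix $F_T$. Fix $\eta>0$. Bessel's inequality, Lemma~\ref{lem:accurate}, and \eqref{eq:FT} show that for large $T$, every interpolator with $\err(\theta)\le c(\eta)$ satisfies
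\begin{equation}\label{eq:lower}
S\ge\alpha T^3\big(\tfrac13c_1-2\eta\big).
\end{equation}

\emph{Upper bound.} Choose the teacher's basis, independently of $T$, so that $\tr F_\infty\le c_1+\eta$. Put $D=\lceil\sqrt T\rceil$ and $s^2=T/\sqrt3$. Let $\mathsf S$ be the direct sum of the scalar $1$ and the forward shift on coordinates $0,\dots,T+D-1$. For $a,b\le T$, take
\[
\zeta_a=\tfrac1{\sqrt2}\big(1,\ s^{-1}\mathbf 1_{[0,T+D-a)}\big),\qquad
\xi_b=\tfrac1{\sqrt2}\big(1,\ sD^{-1}\mathbf 1_{[b,b+D)}\big).
\]
This is a clock, and
\[
4\chi_t(a,b)=\Big(1+\frac{T+D+1-\max\{a,b\}}{s^2}\Big)\Big(1+s^2\,\frac{(D-|a-b|)_+}{D^2}\Big).
\]
The first factor is bounded and has increments $O(1/T)$. The triangular kernel $(D-|\cdot|)_+/D^2$ has sum one and total variation $2/D$. Hence the total variation of $\chi$ and the sum of its diagonal terms are both $O(T^3/D)$. Expanding the product gives
\[
\frac4{T^3}\sum_{t,a,b}\chi_t(a,b)\longrightarrow
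\int_0^1\Big[x^2+\sqrt3\Big(x^2-\frac{2x^3}3\Big)+\frac x{\sqrt3}+\Big(x-\frac{x^2}2\Big)\Big]dx=\frac{2+\sqrt3}3.
\]
Also $S_B+S_C=O(T^2)$. By \eqref{eq:clock} and summation by parts, this student satisfies
\begin{equation}\label{eq:upper}
S\le\alpha T^3\Big(\frac{2+\sqrt3}4\cdot\frac{c_1+\eta}3+o(1)\Big).
\end{equation}
Finally, $1.07\cdot(2+\sqrt3)/4<1$. For $\eta$ small enough, \eqref{eq:lower} and \eqref{eq:upper} show that no interpolator with $\err(\theta)\le c(\eta)$ is $1.07$-flat.
\end{proof}

\section{Conclusion and discussion on training lengths}

Flatness can identify a recurrent network exactly from short sequences, with no restriction on the width. For nondefective teachers and long enough training sequences, it does so precisely when $\gamma\rho^2<1$. The interpolators of \eqref{eq:loss} are the same for every $\gamma$, so a principle that selects among them by parameter norm cannot exhibit this transition. For an algorithm whose bias is toward small Hessian trace, the results predict that discounting long training sequences can improve performance on still longer ones.

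Several questions remain open. The converse excludes teachers whose growth has a polynomial factor, such as a double integrator. There is a logarithmic gap between the necessary length $\tau$ and the sufficient length $\tau\log\tau$. The polynomial-size training set of Theorem~\ref{thm:small} depends on the teacher, and the random sample in Corollary~\ref{cor:auto} must contain every short word. Finally, our theorems concern global minimizers of the trace with dense transition matrices. They do not cover diagonal parameterizations, and they do not show that a particular algorithm reaches these minimizers.

\begin{thebibliography}{99}\small
\bibitem{BM} B. Balle and M. Mohri. Spectral learning of general weighted automata via constrained matrix completion. NeurIPS, 2012.
\bibitem{BR} J. Berstel and C. Reutenauer. \emph{Noncommutative Rational Series with Applications}. Cambridge University Press, 2011.
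\bibitem{CR} E. Cand\`es and B. Recht. Exact matrix completion via convex optimization. \emph{Found. Comput. Math.}, 2009.
\bibitem{CML} T. Chen, T. Ma, and Z. Li. Non-asymptotic length generalization. ICML, 2025.
\bibitem{CK} E. Cohen-Karlik, I. Menuhin-Gruman, R. Giryes, N. Cohen, and A. Globerson. Learning low dimensional state spaces with overparameterized recurrent neural nets. ICLR, 2023.
\bibitem{DP} L. Dai and K. Pelckmans. On the nuclear norm heuristic for a Hankel matrix completion problem. \emph{Automatica}, 2015.
\bibitem{Del} G. Del\'etang et al. Neural networks and the Chomsky hierarchy. ICLR, 2023.
\bibitem{DDFH} L. Ding, D. Drusvyatskiy, M. Fazel, and Z. Harchaoui. Flat minima generalize for low-rank matrix recovery. arXiv:2203.03756, 2022.
\bibitem{FPST} M. Fazel, T. K. Pong, D. Sun, and P. Tseng. Hankel matrix rank minimization with applications to system identification and realization. \emph{SIAM J. Matrix Anal. Appl.}, 2013.
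\bibitem{GGOW} A. Garg, L. Gurvits, R. Oliveira, and A. Wigderson. Operator scaling: theory and applications. \emph{Found. Comput. Math.}, 2020.
\bibitem{Gat} K. Gatmiry, Z. Li, C.-Y. Chuang, S. Reddi, T. Ma, and S. Jegelka. The inductive bias of flatness regularization for deep matrix factorization. arXiv:2306.13239, 2023.
\bibitem{GL} M. Gevers and G. Li. \emph{Parametrizations in Control, Estimation and Filtering Problems}. Springer, 1993.
\bibitem{Gold} E. M. Gold. Complexity of automaton identification from given data. \emph{Information and Control}, 1978.
\bibitem{Kal} R. E. Kalman. Mathematical description of linear dynamical systems. \emph{J. SIAM Control}, 1963.
\bibitem{KN} G. Kempf and L. Ness. The length of vectors in representation spaces. Lecture Notes in Mathematics 732, Springer, 1979.
\bibitem{LWA} Z. Li, T. Wang, and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.
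\bibitem{MPS} W. Merrill, J. Petty, and A. Sabharwal. The illusion of state in state-space models. ICML, 2024.
\bibitem{UC} K. Usevich and P. Comon. Hankel low-rank matrix completion: performance of the nuclear norm relaxation. \emph{IEEE J. Sel. Top. Signal Process.}, 2016.
\bibitem{VTM} H. Vardhan, H. Taheri, and A. Mazumdar. Flatness and generalization: learning multi-index models with homogeneous neural networks. arXiv:2606.04429, 2026.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{WLM} K. Wen, Z. Li, and T. Ma. Sharpness minimization algorithms do not only minimize sharpness to achieve better generalization. NeurIPS, 2023.
\end{thebibliography}

\end{document}
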